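# The Limits of Analytic Decision Rules for Mean–Downside-Risk Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Siegmann and Lucas (2000) showed that trading off expected wealth against expected shortfall gives V-shaped investment rules, whatever the distributions of the independent returns. We show that this result extends to no other convex downside penalty. Fix any other such penalty that vanishes above a benchmark or is Lipschitz. Then every positive continuous function on a compact wealth interval can be approximated uniformly by the optimal initial rule of a three-stage program. Only the returns are chosen. They are independent, with smooth positive densities that differ between stages, and positions are unrestricted. Four stages suffice for the remaining convex penalties. Three cannot be lowered to two, as quadratic shortfall shows. For expected shortfall below a random benchmark, one-period rules are V-shaped for all such return laws and all degrees of risk aversion exactly when the benchmark is constant or log-concave. Yet with a normal benchmark, two identically distributed returns approximate any shape up to a scale factor, if the benchmark's variance and the risk aversion may also be chosen.

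**Keywords:** downside risk, stochastic programming, decision rules, log-concavity, asset/liability management.

## 1 Introduction

Multi-stage models for asset/liability management are easier to use when their solutions can be stated as decision rules. Siegmann and Lucas (2000) derived such rules for a model that rewards expected terminal wealth and penalizes expected shortfall below a fixed benchmark. The risky investment falls linearly as wealth approaches the discounted benchmark from below, and rises linearly beyond it. The return distributions and the horizon affect only the two slopes.

Models used in practice have slightly different objectives. Cariño et al. (1994) use a piecewise linear penalty, Fishburn (1977) allows general functions of the shortfall, and the liabilities of a pension fund are random. Siegmann and Lucas (2005) examine the robustness of their results by squaring the shortfall. They solve that model analytically for one period and numerically for two. One would not expect exact linearity to survive such changes. One might expect the V-shape to survive, or at least some restriction on the shape that holds for all return distributions. Such a restriction would guide the choice of parametric rules, as used by Boender (1997) and Berger and Mulvey (1998).

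Earlier work shows that particular properties can be lost in dynamic problems. Roy and Wagenvoort (1996) show that the value function of a portfolio problem need not inherit decreasing absolute risk aversion. Gollier and Zeckhauser (2002) show that the effect of the horizon depends on the curvature of risk tolerance. Beiglböck et al. (2012) overturn comparisons between investors by perturbing the market on events of small probability. In growth theory, Boldrin and Montrucchio (1986) prove that every sufficiently smooth policy is optimal in some concave program, but they design the objective to fit the policy.

Our main result is a dichotomy in which the objective is fixed in advance. If the penalty is linear shortfall, the rule is the V of Siegmann and Lucas. For every other convex downside penalty, the optimal initial rules are dense in the positive continuous functions on any compact wealth interval, as the stagewise return laws vary. Three stages suffice if the penalty vanishes above a benchmark or is Lipschitz, and four suffice in general. For quadratic shortfall we prove an inequality that all two-stage rules obey, so the number three is best possible.

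The static model behaves differently. There the V-shape survives for quadratic shortfall, and for expected shortfall below a random benchmark it is characterized by log-concavity. We also show that the gap between static and dynamic models does not require changing return laws. With a normal benchmark of small variance and a suitable risk aversion, two identically distributed returns approximate any shape up to scale.

Section 2 treats the one-period model and Section 3 the multi-stage model. Section 4 discusses the scope of the results. All proofs are in the Appendix.

## 2 The one-period model

### 2.1 Model setup

There is one risk-free and one risky asset. We compound all amounts to the horizon at the risk-free rate, so that

$$W_{i+1}=W_i+X_iR_{i+1}. \tag{1}$$

Here $X_i\in\mathbb R$ is the risky investment and $R_{i+1}>-1$ is the excess return. In the notation of Siegmann and Lucas, $R=u/r_f-1$. A return law is *regular* if it has a smooth positive density on $(-1,\infty)$, a positive mean and a finite variance.

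A *penalty* is a convex, nonincreasing, nonconstant function $\ell:\mathbb R\to[0,\infty)$ with infimum zero. The investor maximizes the expectation of

$$U(W_n)=W_n-\ell(W_n). \tag{2}$$

With $\lambda>0$, the main examples are:

- *linear shortfall*, $\ell(w)=\lambda(B-w)^+$, and sums of such terms with different benchmarks $B$;
- *quadratic shortfall*, $\ell(w)=\lambda[(B-w)^+]^2$;
- a *random benchmark*, $\ell(w)=\lambda\mathbb E(L-w)^+$, where $L$ is integrable, independent of the returns and revealed at the horizon.

The first two vanish on a half-line. The third is Lipschitz, and it reduces to linear shortfall only if $L$ is constant.

Let $\mathcal V$ be the class of concave, non-affine functions $V:\mathbb R\to\mathbb R$ whose limiting slope $a(V)$ at $+\infty$ is positive. Let $b(V)\le\infty$ be the limiting slope at $-\infty$. Then $U\in\mathcal V$ and $a(U)=1$. A regular or finitely supported law is *admissible* for $V$ if

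$$\mathbb ER>0\qquad\text{and}\qquad a(V)\,\mathbb ER^+<b(V)\,\mathbb ER^-, \tag{3}$$

where $\infty\cdot0=0$. For linear shortfall this is condition (3) of Siegmann and Lucas (2000). It ensures that the maximum in

$$T_RV(w)=\max_x\ \mathbb EV(w+xR) \tag{4}$$

is attained, that all maximizers are nonnegative, and that $T_RV\in\mathcal V$; see the Appendix. An *optimal rule* selects a maximizer for each $w$. We call a rule *V-shaped* if it is quasi-convex.

### 2.2 Shape of the one-period rule

**Theorem 2.1** *Consider one period with a regular admissible return.*

*(a) Suppose that $\ell'(w)=-\int_w^\infty\rho(z)\,dz$ for a log-concave function $\rho\ge0$. Then the optimal rule is unique and V-shaped.*

*(b) For a random benchmark $L$, all optimal rules are V-shaped for all $\lambda>0$ and all regular admissible returns if and only if $L$ is constant or has a log-concave density.*

**Proof:** See appendix.

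Part (a) covers quadratic shortfall, as well as normal, logistic and uniform benchmarks. Its proof is a variation-diminishing argument in the sense of Karlin (1968). The converse in (b) rests on the theorem of Ibragimov (1956) on convolutions of unimodal laws. Judged by the static model, then, the V-shape is fairly robust.

## 3 The multi-stage model

A *regular $n$-stage market* for $U$ consists of independent regular returns $R_1,\dots,R_n$ such that each $R_i$ is admissible for $V_i$, where

$$V_n=U,\qquad V_{i-1}=T_{R_i}V_i. \tag{5}$$

We call $V_0$ an *$n$-stage value function*, and count $U$ as the zero-stage value function. An *optimal initial rule* $X_0(w)$ maximizes the *gain*

$$\Gamma(w,x)=\mathbb EV_1(w+xR_1)-V_1(w). \tag{6}$$

A small example shows that the V-shape can fail in two stages. Take $\ell(w)=\frac12(w^-)^2$. Let $R_2$ equal $-\frac12,0,\frac12$ with probabilities $\frac16,\frac12,\frac13$. The optimal last decision is $\frac23(1-w)$ for $w\le-\frac12$ and $2(w+1)$ otherwise. Hence

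$$V_1'(w)=\tfrac{17}{18}(1-w)\quad(w\le-\tfrac12),\qquad V_1'(w)=\tfrac76+\tfrac12w^-\quad(w\ge-\tfrac12).$$

Let $R_1$ equal $-\frac12,\frac12$ with probabilities $\frac7{15},\frac8{15}$. The first order condition $7V_1'(w-x/2)=8V_1'(w+x/2)$ gives

$$X_0(-\tfrac{17}{28})=\tfrac3{14},\qquad X_0(-\tfrac{31}{96})=\tfrac{17}{48},\qquad X_0(-\tfrac16)=\tfrac13.$$

The middle value is the largest. By Lemmas A.1 and A.2, this remains so for nearby regular laws.

To go further we need to control the curvature of the value function. Call a concave function $h$ on a compact interval $J$ *$k$-attainable* if there are $k$-stage value functions $V^m$ and constants $c_m>0$, $d_m$ and $N_m\to+\infty$ such that

$$c_mV^m(w)-N_mw-d_m\to h(w)\quad\text{uniformly on }J. \tag{7}$$

Such value functions are almost linear on $J$, and $h$ describes their departure from linearity.

**Lemma 3.1** *Let $\ell$ be a penalty other than linear shortfall. Every continuous concave function on a compact interval is 3-attainable. It is 2-attainable if $\ell$ vanishes on a half-line or is Lipschitz.*

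**Proof:** See appendix.

The basic device is a return that usually gives a loss and occasionally a very large gain. Facing it, the investor chooses her position so that the usual loss takes her to a particular wealth level $y$. A further outcome of small probability hardly changes this position. It does, however, add to the value function a small copy of the next value function, stretched about $y$. We first produce one sharp feature and then superimpose copies of it.

Finally, an investor facing a small risk invests in proportion to the reciprocal of her absolute risk aversion (Pratt, 1964). One more stage therefore converts a prescribed curvature into a prescribed rule.

**Theorem 3.1** *Fix a penalty $\ell$ other than linear shortfall. Let $n\ge3$ if $\ell$ vanishes on a half-line or is Lipschitz, and $n\ge4$ otherwise. For every compact interval $I$, continuous $\xi:I\to(0,\infty)$ and $\varepsilon>0$, there is a regular $n$-stage market in which every optimal initial rule satisfies*

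$$|X_0(w)-\xi(w)|<\varepsilon\qquad\text{for all }w\in I. \tag{8}$$

**Proof:** See appendix.

Thus nonnegativity is the only property of continuous initial rules that holds in all regular markets and is preserved under locally uniform limits. This is so if a second kink of arbitrarily small size is added to linear shortfall, or if the benchmark has arbitrarily small noise.

The construction also gives a lower bound for parametric rules. Call a family $\mathcal F$ of rules *limited* if, for some wealth levels $w_1<\dots<w_q$, the vectors $(1_{\{f(w_i)>1\}})_{i\le q}$ with $f\in\mathcal F$ do not exhaust $\{0,1\}^q$. Examples are the V-shaped rules, the rules with a bounded number of monotone pieces, and the span of finitely many basis functions.

**Corollary 3.1** *Let $\ell$ and $n$ be as in Theorem 3.1, let $\mathcal F$ be limited, and let $\varepsilon>0$. There is a regular $n$-stage market in which every $f\in\mathcal F$ satisfies*

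$$\Gamma(w_i,f(w_i))<\varepsilon\max_x\Gamma(w_i,x)$$

*for some $i\le q$.*

**Proof:** See appendix.

The rule $f$ may be chosen with full knowledge of the market, and all later decisions are optimal. Even so, no positive share of the first-period gain can be guaranteed at all the $w_i$.

The next result shows that Theorem 3.1 is false with two stages in place of three.

**Theorem 3.2** *For quadratic shortfall, in every regular two-stage market, the optimal initial rule is unique and positive, and $e^{2\lambda w}X_0(w)$ is nondecreasing in $w$.*

**Proof:** See appendix.

Quadratic shortfall therefore gives V-shaped rules in one stage. In two stages the rules can have a hump, but cannot fall faster than a fixed exponential rate. In three stages they approximate every positive continuous function.

Theorem 3.1 uses different laws in different periods, as the multi-stage solution of Siegmann and Lucas permits. Our last result uses a single law.

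**Theorem 3.3** *Let $I$ be a compact interval, $\xi:I\to(0,\infty)$ continuous and $\varepsilon>0$. For every sufficiently small $\sigma>0$ there are $\lambda>0$, $C>0$ and a regular law $G$ with the following property. For the random benchmark $L\sim N(0,\sigma^2)$, two independent returns with law $G$ form a regular market, and every optimal initial rule satisfies $|X_0(w)/C-\xi(w)|<\varepsilon$ on $I$.*

**Proof:** See appendix.

By Theorem 2.1, the last decision in this same market is V-shaped.

## 4 Conclusions and discussion

The distribution-free shape found by Siegmann and Lucas characterizes their objective. Among convex downside penalties, only linear shortfall restricts the shape of the initial rule at all horizons. For the other usual penalties the restrictions disappear by the third stage, so robustness checks with one or two periods can be misleading.

The results concern what is possible over all return laws. Our markets contain rare large returns, positions are unrestricted, and the gain in Corollary 3.1 may be small in absolute terms. Simple rules may well perform adequately in calibrated models, but a guarantee of this must use properties of the return distributions.

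We have not determined which rules are possible when the penalty is fixed and the returns are identically distributed. Nor do we know whether three stages suffice for penalties that are everywhere positive and not Lipschitz.

## Appendix: Proofs

**Preliminaries.** Let $V\in\mathcal V$, let $R$ be regular or finitely supported, and put $F(w,x)=\mathbb EV(w+xR)$ and $\mu=\mathbb ER$. The function $V$ is Lipschitz on every half-line $[z,\infty)$, so $F$ is finite, continuous and concave for $x\ge0$. Moreover,

$$F(w,x)\le V(w+x\mu),\qquad \lim_{x\to\infty}F(w,x)/x=a(V)\mathbb ER^+-b(V)\mathbb ER^-. \tag{A1}$$

Under (3), the maximizers therefore form a nonempty compact interval in $[0,\infty)$. They are bounded for bounded $w$, because $F$ increases in $w$. The function $T_RV$ is concave, with slopes at least $a(V)$.

Suppose that $T_RV$ were affine. The average of maximizers at $w$ and $-w$ would then be a maximizer at $0$, so all maximizers would be bounded by some $C$. This gives $2T_RV(0)\le V(w+C\mu)+V(-w+C\mu)\to-\infty$, a contradiction. Hence $T_RV\in\mathcal V$.

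Conversely, (A1) shows that $R$ is admissible if $F(w,\cdot)$ strictly increases somewhere on $[0,\infty)$ for some $w$, and strictly decreases somewhere for some $w$. We use this criterion whenever we locate the maximizers strictly inside an interval of nonnegative positions.

**Lemma A.1** *Let $w$ range over a compact metric space. Let $F_m(w,\cdot)$ be concave on an interval containing $[\alpha,\beta]$. Suppose that $F_m\to F$ uniformly in $w$ and $x\in[\alpha,\beta]$, that $F$ is continuous, and that no maximizer of $F(w,\cdot)$ on $[\alpha,\beta]$ is an endpoint. Then for large $m$ all global maximizers of $F_m(w,\cdot)$ lie in $(\alpha,\beta)$, and the maximal values converge uniformly. If $w_m\to w$, every limit of maximizers of $F_m(w_m,\cdot)$ maximizes $F(w,\cdot)$. In particular, the maximizers converge uniformly if those of $F$ are unique.*

**Proof:** By compactness, the maximum of $F(w,\cdot)$ exceeds both endpoint values by a fixed positive amount. The same then holds for $F_m$, and concavity confines its global maximizers to $(\alpha,\beta)$. The rest follows from uniform convergence and continuity. ∎

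The convergence statements also hold with maximizers at $\alpha$ allowed, if $\alpha$ is the left end of the domain.

**Lemma A.2** *Let $R>-1$ be finitely supported and admissible for $V$. There are regular admissible $R^m$ with $\mathbb E|R^m-R|\to0$. The objectives converge locally uniformly on $\mathbb R\times[0,\infty)$, and $T_{R^m}V\to T_RV$ locally uniformly.*

**Proof:** Let $Z$ be independent of $R$, with a smooth compactly supported density. Take $R^m=R+Z/m$ with probability $1-1/m$, and otherwise let $1+R^m$ be standard lognormal. For large $m$ this law is regular and satisfies (3). The objectives converge because $V$ is Lipschitz on right half-lines. Now apply Lemma A.1. ∎

We describe finite laws by positive *weights* that need not sum to one. Normalizing them multiplies the objective by a constant. Multiplying all returns by a positive constant leaves the value function unchanged and rescales the rule. So the bound $R>-1$ can be ignored whenever the scale of the rule does not matter.

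**Proof of Theorem 2.1:**

(a) Since $U$ is continuously differentiable, $F_x(w,0)=\mu U'(w)>0$, and maximizers are positive. Suppose that $x<x'$ are both optimal. Then $U$ is affine between $w+xr$ and $w+x'r$ for almost every $r>-1$, and by continuity for every $r>-1$. The interiors of these segments cover $(w-x',\infty)\setminus\{w\}$. So $U$ is affine on $(w-x',\infty)$, and $F(w,\cdot)$ strictly increases on $[0,x']$. This contradiction proves uniqueness.

For $x>0$ it follows that $\{w:X(w)\le x\}=\{w:F_x(w,x)\le0\}$. The function $F_x(\cdot,x)$ is locally absolutely continuous, with derivative $-D$, where

$$D(w)=\mathbb E[R\,\rho(w+xR)].$$

To the left of the support of $\rho$ we have $D\ge0$, and to the right $D\le0$. In its interior, log-concavity makes $r\rho(w+xr)/\rho(w)$ nonincreasing in $w$ for every real $r$. Hence $D/\rho$ is nonincreasing there. So $F_x(\cdot,x)$ is quasi-convex, and all sublevel sets of $X$ are intervals.

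(b) Sufficiency follows from (a) and, for constant $L$, from Theorem 2.1 of Siegmann and Lucas (2000).

For necessity we use the theorem of Ibragimov (1956): a nondegenerate law has a unimodal convolution with every unimodal law if and only if it has a log-concave density. If $L$ is neither constant nor log-concave, there is thus an independent unimodal $Y$ such that $L-Y$ is not unimodal. Unimodality is preserved under weak limits. We may therefore assume that $Y$ has a unimodal density $H$ with finitely many steps and compact support. After a translation, $0$ is interior to a highest step.

Let $r_j\ne0$ be the jump points of $H$, and write the jumps as $-p_jr_j$. Then $p_j>0$ and $\sum p_jr_j=0$. A density of $L-Y$ is

$$\phi(w)=-\sum_jp_jr_j\Pr(L>w+r_j).$$

It is not quasi-concave even after removing a countable set. So there are $w_1<w_2<w_3$ and $\kappa>0$ such that no $w_i+r_j$ is an atom of $L$ and

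$$\phi(w_2)<\kappa<\min\{\phi(w_1),\phi(w_3)\}.$$

Put weight $p_j$ on $r_j+\lambda\kappa/P$, where $P=\sum p_j$. Subtract $Pw$ from the objective, divide by $\lambda$, and let $\lambda\to0$. The limit is

$$\kappa x-\sum_jp_j\mathbb E(L-w-xr_j)^+.$$

Its derivative in $x$ at $(w_i,1)$ is $\kappa-\phi(w_i)$. Hence, for some small $\eta>0$ and $\lambda>0$,

$$F(w_2,1+\eta)>F(w_2,1),\qquad F(w_i,1-\eta)>F(w_i,1)\quad(i=1,3).$$

These inequalities imply admissibility. They also show that every maximizer at $w_2$ exceeds every maximizer at $w_1$ and $w_3$. After rescaling the returns and positions, they persist for the regular laws of Lemma A.2. ∎

**Tools for Lemma 3.1.** The $k$-attainable functions on $J$ are closed under positive multiples, addition of affine functions and uniform limits. Call $y$ a *pin* of $V$ if it is the unique maximizer of $V(z)-cz$ for some $c>a(V)$.

**Lemma A.3** *Let $y$ be a pin of a $k$-stage value function $V$, where $k\ge0$. For finitely many $\nu_j>0$ and $t_j\in\mathbb R$, the function*

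$$h(w)=\sum_j\nu_jV\big(y+t_j(w-y)\big)$$

*is $(k+1)$-attainable on every compact interval $J\subset(y,\infty)$.*

**Proof:** Write $a=a(V)$. Put weight $1$ on $-1$, weight $\delta\nu_j$ on $t_j-1$, and weight $c/(aM)$ on $M$. As $M\to\infty$, the last outcome contributes $cV(w+Mx)/(aM)\to cx$, uniformly for bounded $w$ and bounded $x\ge0$.

Substitute $z=w-x$, and restrict $z$ to a compact neighbourhood of $y$ lying to the left of $J$. For $M=M(\delta)$ large enough, the objective is uniformly

$$cw+[V(z)-cz]+\delta\sum_j\nu_jV\big(z+t_j(w-z)\big)+O(\delta^2). \tag{A2}$$

By Lemma A.1, the optimal $z$ tends to $y$ uniformly on $J$ as $\delta\to0$, and the law is admissible. Taking $z=y$ bounds the maximum from below. Using $V(z)-cz\le V(y)-cy$ at the optimal $z$ bounds it from above. Both bounds equal

$$cw+V(y)-cy+\delta h(w)+o(\delta).$$

Apply Lemma A.2 with error $O(\delta^2)$ and divide by $\delta$. This gives (7) with $N=c/\delta$. ∎

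**Lemma A.4** *Let $h$ be $k$-attainable on $J$. Take $\gamma>0$ and finitely many $p_j>0$ and $r_j$ with $\sum p_jr_j=0$. Put*

$$H(w,x)=\gamma x+\sum_jp_jh(w+xr_j)$$

*on a compact rectangle $I\times[0,\beta]$, on which all $w+xr_j$ are interior to $J$. Suppose that no maximizer of $H(w,\cdot)$ is an endpoint. Then $\max_xH(\cdot,x)$ is $(k+1)$-attainable on $I$. If all $r_j>-1$, then $H(w,x)-H(w,0)$ is a uniform limit of positive multiples of gains of regular $(k+1)$-stage markets.*

**Proof:** Take $V^m$ as in (7), and put weight $p_j$ on $r_j^m=r_j+\gamma/(N_mP)$, where $P=\sum p_j$. Then, uniformly,

$$c_m\sum_jp_jV^m(w+xr_j^m)=PN_mw+Pd_m+H(w,x)+o(1).$$

For large $m$ this law is admissible for $V^m$. Both claims follow from Lemmas A.1 and A.2, with the smoothing error chosen to be $o(1/c_m)$. ∎

Let $\mathcal S$ be the support of the measure $-U''$. It is a single point exactly when $\ell$ is linear shortfall. The next lemma is where that case must be excluded.

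**Lemma A.5** *Suppose that $\mathcal S$ contains two points $s<s'$. Then every $y<s$ is a pin of every one-stage value function.*

**Proof:** It suffices to show that $V=T_RU$ is strictly concave on $(-\infty,s)$ when $R$ is regular and admissible. Any supergradient at $y$ then serves as $c$.

Suppose that $V$ is affine on a subinterval. Choose $w<w'$ in it at which $U$ is differentiable, with maximizers $x,x'$. These are positive, because the objective has a positive right derivative at zero. Comparing with the average position at the average wealth shows that $U$ is affine between $w+xr$ and $w'+x'r$ for almost every $r>-1$.

For $z\in\{s,s'\}$, the numbers $(z-w)/x$ and $(z-w')/x'$ are positive. If they differed, $z$ would be interior to that segment for every $r$ strictly between them, contradicting $z\in\mathcal S$. So they agree for both values of $z$. Subtracting gives $x=x'$, and then $w=w'$, a contradiction. ∎

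Lemmas A.3 and A.5, together with the closure properties, give the following principle.

> **(P)** Suppose that $\varphi$ is, on an interval $J'$, a locally uniform limit of functions $cV+\text{affine}$, with $c>0$ and $V$ a one-stage value function. Let $J$ be a compact interval, $y<\min\{s,\min J\}$, $\nu_j>0$ and $y+t_j(J-y)\subset J'$. Then $\sum_j\nu_j\varphi(y+t_j(w-y))$ is 2-attainable on $J$.

**Proof of Lemma 3.1:**

Let $I$ be the interval. By the closure properties, it suffices to attain

$$g(w)=\sum_j\omega_j\min(w-w_j,0),\qquad \omega_j>0,\quad w_j\in I. \tag{A3}$$

Write $b=b(U)$. For $1<c<b$, let $y_c$ be the smallest maximizer of $U(z)-cz$. Then $y_c\to\inf\mathcal S$ as $c\uparrow b$. The maximizer is unique for all but countably many $c$. So $U$ has arbitrarily negative pins if $\mathcal S$ is unbounded below.

Let $U_c$ equal $U$ to the left of $y_c$ and continue linearly with slope $c$ to the right. Weights $1$ on $-1$ and $c/M$ on $M$ define an admissible law. As $M\to\infty$ its objective tends locally uniformly to $U(w-x)+cx$, whose maximum over $x\ge0$ is $U_c(w)$. By Lemmas A.1 and A.2, (P) applies to $\varphi=U_c$ on $J'=\mathbb R$.

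*Case 1: $\mathcal S$ is bounded below.* Let $s_0=\min\mathcal S$, and note that $b<\infty$. The function

$$\frac{U_c(w)-U(y_c)-c(w-y_c)}{b-c}$$

has slope $1$ to the left of $s_0$, vanishes to the right of $y_c$, and has slopes in $[0,1]$ in between. As $c\uparrow b$ it tends uniformly to $\varphi(w)=\min(w-s_0,0)$. Apply (P) with $y<\min\{s_0,\min I\}$, $t_j=(s_0-y)/(w_j-y)$ and $\nu_j=\omega_j/t_j$. The resulting function is $g$.

*Case 2: $\mathcal S$ is unbounded below and $b<\infty$.* Fix $y<\min\{s,0,\min I\}$ so negative that $(w-y)/(w_j-y)\le\frac32$ for all $w\in I$ and all $j$. Let $y'<2y$ be a pin of $U$. By Lemma A.3 with $t=2$, (P) applies to $\varphi(w)=U(2w-y')$ on $J'=(y',\infty)$.

Take $t_j=(y'/2-y)/(w_j-y)<0$. For $w\in I$,

$$y+t_j(w-y)=\tfrac12y'+t_j(w-w_j),\qquad y+t_j(w-y)\ge\tfrac34y'-\tfrac12y>y'.$$

Hence

$$\sum_j\frac{\omega_j}{2|t_j|(b-1)}\,U\big(2t_j(w-w_j)\big)$$

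is 2-attainable on $I$. Let $y'\to-\infty$, so that $|t_j|\to\infty$. Since $U(\tau v)/\tau\to\min(v,bv)$ locally uniformly as $\tau\to\infty$, the limit is $g$ plus an affine function.

*Case 3: the remaining claims.* Cases 1 and 2 give 2-attainability for all Lipschitz penalties. We now treat two situations together.

- If $\mathcal S$ is bounded above and unbounded below, put $k=1$, $B=\max\mathcal S$ and $\psi=\ell$.
- For an arbitrary penalty other than linear shortfall, put $k=2$, fix $c\in(1,b)$, and put $B=y_c$ and $\psi(w)=U(B)+c(w-B)-U_c(w)$.

In both situations $\psi\ge0$ is convex and nonincreasing, and it vanishes exactly on $[B,\infty)$. By Lemma A.3 or (P), respectively, there are arbitrarily negative $y$ such that all functions

$$-\sum_j\nu_j\psi\big(y+t_j(w-y)\big),\qquad \nu_j,t_j>0, \tag{A4}$$

are $k$-attainable on compact subintervals of $(y,\infty)$. We show that $g$ is $(k+1)$-attainable.

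Let $\zeta(w)=w-\min I+1+\delta g(w)$. For a small fixed $\delta>0$ we can write, on $I$,

$$\zeta(w)=\min_{1\le i\le q}\frac{w-z_i}{s_i}>0,\qquad s_i>0,\qquad \min I>z_1>\dots>z_q.$$

The zeros can be taken distinct because, of two lines with the same zero, one is redundant on $I$.

Put $\beta=1+\max_I\zeta$. Choose a compact interval $J$ whose interior contains all $z_i$, $w+x$ and $w-s_ix$ for $(w,x)\in I\times[0,\beta]$. Choose $y<\min\{B,\min J\}$ as in (A4). With $t_j=(B-y)/(z_j-y)$, the function $\psi_j(w)=\psi(y+t_j(w-y))$ vanishes exactly on $[z_j,\infty)$.

We apply Lemma A.4 to $h=-\sum_jN^{2j}\psi_j$, with $\gamma=1$ and $N$ large. Use weights $p_i=N^{1-2i}$ on $-s_i$, and weight $\sum_ip_is_i$ on $1$. Since $h(w+x)=0$,

$$H(w,x)=x-\sum_{i,j}N^{1+2(j-i)}\psi_j(w-s_ix)\le x. \tag{A5}$$

If $0\le x\le\zeta(w)$, then $w-s_ix\ge z_i$ for all $i$. All terms with $j\ge i$ vanish, so $H=x-O(1/N)$.

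If $x\ge\zeta(w)+\eta$ with $0<\eta\le1$, then $w-s_ix\le z_i-s_i\eta$ for some $i$. The corresponding term with $j=i$ gives

$$H(w,x)\le\beta-N\min_i\psi_i(z_i-s_i\eta)\to-\infty.$$

So for large $N$ no maximizer is an endpoint, and $\max_xH(w,x)\to\zeta(w)$ uniformly. Hence $\zeta$, and with it $g$, is $(k+1)$-attainable. ∎

**Proof of Theorem 3.1:**

Suppose that all continuous concave functions on compact intervals are $k$-attainable. Extend $\xi$ to a positive continuous function on $\mathbb R$, let $h''=-1/\xi$, and put $\beta=1+\max_I\xi$. For $0<\theta<1$ define

$$H_h(w,x)=\theta^2x+\tfrac12h(w+\theta x)+\tfrac12h(w-\theta x). \tag{A6}$$

By Taylor's theorem, uniformly on $I\times[0,\beta]$,

$$\theta^{-2}\big[H_h(w,x)-h(w)\big]\to x-\frac{x^2}{2\xi(w)}\qquad(\theta\to0). \tag{A7}$$

The limit has the unique maximizer $\xi(w)\in(0,\beta)$. So Lemma A.4 applies for small $\theta$, and the right-hand side of (A7) is a uniform limit of positive multiples of gains of regular $(k+1)$-stage markets. Lemma A.1 gives (8) for $n=k+1$.

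Also $\max_xH_h(\cdot,x)\to h$ uniformly, so $h$ is $(k+1)$-attainable on $I$. Functions with a continuous negative second derivative are dense among the continuous concave functions. Our supposition therefore passes from $k$ to $k+1$. Lemma 3.1 starts the induction. ∎

**Proof of Corollary 3.1:**

Take a vector $e\in\{0,1\}^q$ that $\mathcal F$ does not produce, and let $M\ge4$. Choose a positive continuous $\xi$ with $\xi(w_i)=M$ if $e_i=1$ and $\xi(w_i)=1/M$ if $e_i=0$. By the preceding proof, there is a market in which a positive multiple of $\Gamma$ is arbitrarily close to $x-x^2/(2\xi(w))$ on $[w_1,w_q]\times[0,M+1]$.

Each $f\in\mathcal F$ disagrees with $e$ at some $i$. There, $1$ lies between $f(w_i)$ and the optimal decision, so $\Gamma(w_i,f(w_i))\le\Gamma(w_i,1)$ by concavity. If $e_i=0$, this gain is negative. If $e_i=1$, its ratio to the optimal gain is at most $3/M$ for a close enough approximation. Take $M>3/\varepsilon$. ∎

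**Proof of Theorem 3.2:**

Translate wealth so that $B=0$. In the last period the objective is twice continuously differentiable for $x>0$, and its maximizers are positive. Put $t=-w/x$ and $m_j=\mathbb E[R_2^j1_{\{R_2<t\}}]$. The first order condition is

$$\mathbb ER_2=2\lambda x(m_2-tm_1).$$

It forces $t>-1$, so $F_{xx}=-2\lambda m_2<0$. The maximizer $X_1(w)$ is thus unique and continuously differentiable, with $X_1'=-m_1/m_2$. Along the optimal rule,

$$t'(w)=-\frac{m_2-tm_1}{X_1m_2}<0.$$

Write $f=V_1'$ and $\rho=-V_1''$. The envelope theorem gives $f\ge1$ and

$$\rho(w)=2\lambda\Big(m_0-\frac{m_1^2}{m_2}\Big)=2\lambda\min_{v\in\mathbb R}\mathbb E\big[(1+vR_2)^21_{\{R_2<t(w)\}}\big].$$

So $\rho$ is continuous and nonincreasing, with values in $(0,2\lambda]$.

It follows that $X_0$ is unique, positive and continuously differentiable. Fix $w$, and put $Y=X_0(w)R_1$ and $A=\rho(w)/f(w)\le2\lambda$. The first order condition and its derivative give

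$$\mathbb E[Yf(w+Y)]=0,\qquad \frac{X_0'(w)}{X_0(w)}=-\frac{\mathbb E[Y\rho(w+Y)]}{\mathbb E[Y^2\rho(w+Y)]}. \tag{A8}$$

For $y>0$ we have $f(w+y)\ge f(w)(1-Ay)$, so

$$Af(w+y)\ge\rho(w+y)\frac{f(w+y)}{f(w)}\ge\rho(w+y)(1-Ay).$$

For $y<0$ we have $f(w+y)\le f(w)-y\rho(w+y)$, so

$$Af(w+y)\le\rho(w)-Ay\rho(w+y)\le\rho(w+y)(1-Ay).$$

In both cases $y\rho(w+y)(1-Ay)\le Ayf(w+y)$. Put $y=Y$ and take expectations. By (A8), $X_0'/X_0\ge-A\ge-2\lambda$. ∎

**Proof of Theorem 3.3:**

The law will have a coarse part, which shapes the value function in the last period, and a fine part, which determines the first decision. We tune the coarse part so that it is almost neutral in the first period.

*Step 1: the objective.* Put $\alpha=\frac12\min_I\xi$ and $\beta=1+\max_I\xi$, and assume $\varepsilon<\min(\alpha,1)$. Let $J$ be the closed $\beta$-neighbourhood of $I$. Call a concave $h$ on $J$ *good* if, for every $w\in I$, all maximizers of (A6) on $[\alpha,\beta]$ are at distance less than $\varepsilon$ from $\xi(w)$. Adding an affine function does not affect this property.

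By (A7) and Lemma A.1, we can fix $\theta\in(0,1)$ and a function $g$ of the form (A3), with all $w_j\in J$, such that all concave functions uniformly close to $g$ are good.

Fix $y>\max\{0,\max J\}$. Put $t_j=y/(y-w_j)>0$ and $\nu_j=\omega_j/(\lambda t_j)$. Then

$$h(w):=\sum_j\nu_jU\big(y+t_j(w-y)\big)=\text{affine}-\sum_j\frac{\omega_j}{t_j}\mathbb E\big(L-t_j(w-w_j)\big)^+.$$

As $\sigma\to0$, the last term, including its sign, tends uniformly to $g$. So $h$ is good for all small $\sigma$, whatever $\lambda$ is.

Fix such a $\sigma$. Let $\pi=\Pr(L>y)\in(0,\frac12)$, $K=(1/\pi-1)^2$ and $\lambda=K-1$. Then $U$ is strictly concave and $U'(y)=\sqrt K$. Also $U(z)-z\to0$ as $z\to+\infty$, and $U(z)-Kz\to0$ as $z\to-\infty$.

*Step 2: the law.* Let $c$ range over a fixed compact interval inside $(1,K)$ with $\sqrt K$ in its interior. Let $\delta>0$ be small and $0\le\eta\le\frac12$. The coarse weights are

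$$1\ \text{ on }1,\qquad \delta\nu_j\ \text{ on }1-t_j,\qquad \frac c{KM}\ \text{ on }-M.$$

The fine weights are $\delta^2/2$ on each of $\pm\eta\theta$. Let $V$ be the maximum of the weighted last-period objective.

Put $z=w+x$. Take $M=M(\delta)\to\infty$ large enough, and in particular $M>2\max_j\{1,|1-t_j|\}$. For $w\in J$ and $z$ near $y$, the objective then has the form (A2), with $U$ in place of $V$. The argument of Lemma A.3 applies, with the maximizer of $U(z)-cz$ used for the lower bound. As $\delta\to0$ and $c\to\sqrt K$, it shows that the law is admissible for $U$ and that

$$V(w)=cw+\text{const}+\delta h(w)+o(\delta), \tag{A9}$$

uniformly in $w\in J$ and $\eta$.

*Step 3: the tails of $V$.* Fix a small $\delta$, and put $P=1+\delta\sum\nu_j+\delta^2$ and $m=1+\delta\sum\nu_j(1-t_j)$.

As $w\to+\infty$, substitute $x=(w-z)/M$ with $z$ bounded. All outcomes except $-M$ lead to wealth tending to $+\infty$. The objective is

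$$a_1w+\frac1M\Big(\frac cKU(z)-mz\Big)+o(1),\qquad a_1=P+\frac mM.$$

As $w\to-\infty$, substitute $x=z-w$. All outcomes except $1$ lead to wealth tending to $-\infty$. The objective is

$$b_1w+U(z)-\big(c-K(m-1)\big)z+o(1),\qquad b_1=c\Big(1+\frac1M\Big)+K\delta\sum_j\nu_jt_j+K\delta^2.$$

Both $Km/c$ and $c-K(m-1)$ stay in a compact subset of $(1,K)$. So both limiting functions of $z$ have unique maximizers, bounded uniformly in $c$. By Lemma A.1, $V(w)-a_1w$ converges as $w\to+\infty$, and $V(w)-b_1w$ converges as $w\to-\infty$. Both convergences are uniform in $(c,\eta)$.

*Step 4: the first period.* Summing over the coarse weights $p$ and their outcomes $r$, put

$$D(c)=a_1\sum pr^+-b_1\sum pr^-.$$

This function is continuous in $c$ and does not depend on $\eta$. As $\delta\to0$ it tends uniformly to $1-c^2/K$. By the intermediate value theorem we can choose $c=c(\delta,\eta)$ with

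$$D(c)=\eta\delta^3\theta^2.$$

Then $c\to\sqrt K$ as $\delta\to0$, uniformly in $\eta$.

Write the first position as $x=v/\eta$, with $v\in[\alpha,\beta]$. For fixed $\delta$ and $\eta\downarrow0$, Step 3 shows that the coarse outcomes contribute

$$\frac v\eta D(c)+o(1)=\delta^3\theta^2v+o(1)$$

to the objective, up to terms independent of $v$. This holds uniformly in $w\in I$ and $v$. Choose $\eta=\eta(\delta)>0$ so that the error is at most $\delta^4$.

The fine outcomes contribute $\frac12\delta^2[V(w+\theta v)+V(w-\theta v)]$. By (A9), the whole objective is therefore

$$\delta^3\big[H_h(w,v)+o(1)\big]\qquad(\delta\to0),$$

up to terms independent of $v$. Since $h$ is good, Lemma A.1 shows that for small $\delta$ the law is admissible for $V$ and $|\eta X_0(w)-\xi(w)|<\varepsilon$ on $I$.

*Step 5: regularity.* Normalize the weights and rescale the returns so that they exceed $-1$. This changes only the constant $C$. Use the law $R^m$ of Lemma A.2 in both periods. The last-period value functions converge locally uniformly and are all $K$-Lipschitz. Since $\mathbb E|R^m-R|\to0$ and $R$ has finite support, the first-period objectives also converge locally uniformly. Admissibility and the strict bound on the rule therefore hold for large $m$. ∎
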